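\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,natbib,enumerate}
\usepackage[lmargin=1.15in,rmargin=1.15in,bmargin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\FF}{\mathbb{F}}
\DeclareMathOperator{\Aut}{Aut}

\title{Intervals in Lattices of Coloured Graphical Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{gehrmann} proved that the graphical Gaussian models with edge regular, vertex regular, regular and permutation-generated colourings form complete non-distributive lattices. We sharpen this to a dichotomy. The edge regular lattice is graded and lower semimodular. In each of the other three classes, \emph{every} finite lattice is the lattice of all models lying between two nested models, and polynomially many variables suffice. For permutation-generated colourings this holds already on complete graphs, with $O(t^{5}\log^{2}t)$ variables for a lattice with at most $t$ join-irreducible and $t$ meet-irreducible elements. Every finite lattice is therefore an interval in a lattice of $2$-closed permutation groups of finite degree. We also determine the rejection duals needed for an Edwards--Havr\'anek search among permutation-generated models with any number of variables.\\

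\noindent\emph{Keywords:} Coloured graphs; Covariance selection; Lattice representation; Model selection; Permutation symmetry; Two-closed groups
\end{abstract}

\section{Introduction}

A graphical Gaussian model prescribes zeros in the concentration matrix of a normal random vector. \citet{hl} reduced the number of parameters further by equating concentrations (RCON models) or partial correlations (RCOR models), and recorded the equalities by colouring the vertices and edges of the graph. Four kinds of colouring lead to especially useful models. They are called \emph{edge regular}, \emph{vertex regular}, \emph{regular} and \emph{permutation-generated} \citep{hl,gl}. Search procedures such as that of \citet{eh} move between nested models, so their design depends on how a class is ordered by inclusion.

The basic result on this order is due to \citet{gehrmann}: each of the four classes is a complete non-distributive lattice. Much of the later work has turned to smaller search spaces. \citet{rn} studied models for paired data, whose inclusion lattice is again non-distributive, and equipped them with a different, distributive order. \citet{gikm} considered permutation symmetry on complete graphs. Their models correspond to the $2^{*}$-closed permutation groups; they remark that little is known about the combinatorics of these groups, and in high dimension they search among cyclic groups. \citet{bdm} introduced the triangle-regular colourings, which lie between the permutation-generated and the regular ones. Lattices of equitable partitions, which underlie vertex regularity, have been studied in network dynamics \citep{stewart,nss}.

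Non-distributivity leaves open whether the four lattices obey some weaker law which a search could use. Sublattices are of no help here. In all four classes the edgeless graphs form a dual partition lattice, so by the theorem of \citet{pt} every finite lattice appears as a sublattice once there are enough variables. A sublattice may, however, omit most of the models between its elements. What a search sees is an \emph{interval}, the set of all models of the class between a given submodel and a given supermodel.

Our main result is that every finite lattice is an interval of permutation-generated models on a complete graph (Theorem~\ref{thm_pi}). The number of variables is polynomial in the number of irreducible elements of the lattice. Every finite lattice is also an interval of regular models, of vertex regular models, and of any class between the permutation-generated and the regular one (Theorems~\ref{thm_rp} and~\ref{thm_between}). Hence a property inherited by intervals holds throughout one of these classes only if it holds for all finite lattices. The edge regular class is the exception: an elementary argument shows it to be graded and lower semimodular (Theorem~\ref{thm_b}).

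The result for permutation symmetry has a classical counterpart. \citet{pp} showed that the finite lattice representation problem is equivalent to asking whether every finite lattice is an interval in the subgroup lattice of a finite group, and a negative solution has been announced by \citet{openai}. If one counts only the $2$-closed or only the $2^{*}$-closed permutation groups, the answer is positive (Corollary~\ref{cor_closed}).

Our graphs are assembled from the parity gadget of \citet{cfi}. The closure rule attached to it appears in \citet{gs}, and \citet{grohe} used such gadgets as logical gates and one-way switches for colour refinement. The main additional difficulty is that on a complete graph \emph{every} pair of vertices carries a colour, so that any two gadgets may interact and create an unwanted model. We prevent this by a general position argument in a finite field.

Finally, \citet{gehrmann} carried out an Edwards--Havr\'anek search among permutation-generated models for four variables and left the general case open. Section~\ref{sec_selection} supplies the rejection duals for any number of variables.

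\section{Preliminaries and Notation}

\subsection{Coloured Graphs and Their Models}

A \emph{coloured graph} $\cG=(\cV,\cE)$ consists of a partition $\cV$ of a finite vertex set $V$ and a partition $\cE$ of the edge set $E_{\cG}$ of a simple graph on $V$. The parts are its \emph{colour classes}, and $\mathcal{C}_{V}$ is the set of coloured graphs on $V$. Let $W(\cG)$ be the space of real symmetric matrices whose diagonal is constant on vertex classes and whose off-diagonal entries are constant on edge classes and zero outside $E_{\cG}$. Its dimension is $|\cV|+|\cE|$.

The RCON model of $\cG$ comprises the centred Gaussian distributions with concentration matrix in $W(\cG)$. In the RCOR model the edge classes constrain partial correlations instead. Write $\cG\preceq\cH$ if every colour class of $\cG$ is a union of colour classes of $\cH$, or equivalently if $W(\cG)\subseteq W(\cH)$. For either model type this is model inclusion \citep{gehrmann}, so we identify models with their graphs. The intersection of two spaces of the form $W(\cG)$ is again of that form, and thus the meet in $\mathcal{C}_{V}$ satisfies
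\begin{equation}\label{eq_meet}
W(\cG\wedge\cH)=W(\cG)\cap W(\cH).
\end{equation}

\subsection{Permutation Groups}

We write $S(V)$ for the symmetric group and $\Aut(\cG)$ for the group of permutations which map every colour class of $\cG$ to itself. If $\cG\preceq\cH$ then $\Aut(\cH)\subseteq\Aut(\cG)$. For a subgroup $\Gamma$ of $S(V)$, let $\cH(\Gamma)$ be the complete graph coloured by the orbits of $\Gamma$ on vertices and edges. The group $\Gamma$ is \emph{$2^{*}$-closed} if $\Gamma=\Aut(\cH(\Gamma))$, and \emph{$2$-closed} if no larger subgroup of $S(V)$ has the same orbits on $V\times V$. The first property implies the second.

\subsection{Lattices}

For $x\leq y$ in a poset, the \emph{interval} $[x,y]$ is $\{z: x\leq z\leq y\}$, and $y$ \emph{covers} $x$ if this set has two elements. A finite lattice is \emph{graded} if its maximal chains have equal length. It is \emph{lower semimodular} if $y$ covers $x\wedge y$ whenever $x\vee y$ covers $x$. Both properties pass to intervals.

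Throughout, $L$ is a finite lattice with zero $0$ and unit $1$. We assume $0\neq1$, since the one-element lattice is an interval in any nonempty poset. Let $J$ be the set of \emph{join-irreducible} elements, which cover exactly one element, and $M$ the set of \emph{meet-irreducible} elements, which are covered by exactly one. Every $x$ is the join of the elements of $J$ below it and the meet of the elements of $M$ above it. The sets $F_{x}=\{m\in M: x\not\leq m\}$ therefore satisfy
\begin{equation}\label{eq_F}
F_{0}=\emptyset,\qquad F_{1}=M,\qquad F_{x\vee y}=F_{x}\cup F_{y},\qquad x\leq y\iff F_{x}\subseteq F_{y}.
\end{equation}
The \emph{support} of a vector is the set of its nonzero coordinates. If $A=\FF^{M}$ for a field $\FF$, then $A_{F}$ denotes the subspace of vectors with support inside $F\subseteq M$, and $A_{x}=A_{F_{x}}$.

\section{Model Classes}

\begin{definition}
A coloured graph $\cG=(\cV,\cE)$ is
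\begin{enumerate}[(i)]
\item \emph{edge regular} if edges of the same colour join the same pair of vertex classes;
\item \emph{vertex regular} if, for all $u\in\cE$ and $w\in\cV$, vertices of the same colour are joined by edges in $u$ to equally many vertices of $w$;
\item \emph{regular} if it is both edge regular and vertex regular;
\item \emph{permutation-generated} if its colour classes are the orbits on $V$ and $E_{\cG}$ of a permutation group preserving $E_{\cG}$.
\end{enumerate}
\end{definition}

In (iv) one may always take the group to be $\Aut(\cG)$. Following \citet{gehrmann}, we denote the four classes by $B_{V}$, $P_{V}$, $R_{V}$ and $\Pi_{V}$. They satisfy $\Pi_{V}\subseteq R_{V}=B_{V}\cap P_{V}$. The result we set out to sharpen is the following.

\begin{theorem}[\citealp{gehrmann}]\label{thm_old}
The classes $B_{V}$, $P_{V}$, $R_{V}$ and $\Pi_{V}$ are complete lattices under $\preceq$, with the same meet as $\mathcal{C}_{V}$. In general they are not distributive.
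\end{theorem}

\section{Colourings of Parity Graphs}\label{sec_parity}

All our intervals come from one family of graphs.

\begin{definition}
A \emph{parity system} consists of a finite set $Q$ of \emph{points}, a set $\Lambda$ of three-element subsets of $Q$ called \emph{lines}, and a finite group $\Theta$ acting on $Q$ and preserving $\Lambda$. We require that an element of $\Theta$ which maps a line to itself fixes its three points. A set $Z\subseteq Q$ is \emph{closed} if it is $\Theta$-invariant and meets no line in exactly two points.
\end{definition}

If $\Theta$ has odd order, the stabiliser of a line acts on it either trivially or transitively. The requirement then holds as soon as no line lies inside one orbit of points.

A \emph{cell} is a singleton $\{p\}$ with $p\in Q$, or a line. For a singleton $c$ let $\Phi_{c}$ be the set of both functions $c\to\FF_{2}$, and for a line $c$ let $\Phi_{c}$ be the set of the four functions $c\to\FF_{2}$ with sum zero. The \emph{parity graph} has vertex set
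\[
V=\{(c,\psi): c\text{ a cell},\ \psi\in\Phi_{c}\},\qquad |V|=2|Q|+4|\Lambda|.
\]
The vertices with first entry $c$ form the \emph{fibre} over $c$, which we identify with $\Phi_{c}$. The two vertices over $\{p\}$ are written $(p,0)$ and $(p,1)$. A \emph{flag} is a pair $(\lambda,p)$ with $p\in\lambda\in\Lambda$. Each flag contributes four edges, joining $(\lambda,\psi)$ to $(p,\psi(p))$ for $\psi\in\Phi_{\lambda}$. The group $\Theta$ acts on the graph by $\theta(c,\psi)=(\theta c,\psi\circ\theta^{-1})$, and the stabiliser of a cell fixes its fibre pointwise.

For a closed set $Z$ we define a colouring $\cG_{Z}=(\cV_{Z},\cE_{Z})$ of the parity graph. Two vertices $(c,\psi)$ and $(c',\psi')$ have the same colour if $c'=\theta c$ for some $\theta\in\Theta$ such that $\psi'\circ\theta$ agrees with $\psi$ on $c\cap Z$. Two edges have the same colour if their flags lie in one $\Theta$-orbit and their ends over lines have the same colour. The vertices $(p,0)$ and $(p,1)$ differ in colour exactly when $p\in Z$, so that
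\begin{equation}\label{eq_order}
Z\subseteq Z'\iff \cV_{Z'}\text{ refines }\cV_{Z}\iff\cG_{Z}\preceq\cG_{Z'}.
\end{equation}

A \emph{solution} is a function $\varphi:Q\to\FF_{2}$ with sum zero on every line. It defines an automorphism $(c,\psi)\mapsto(c,\psi+\varphi|_{c})$ of the parity graph, the \emph{translation} by $\varphi$. Conjugating it by $\theta\in\Theta$ gives the translation by $\varphi\circ\theta^{-1}$.

Call the system \emph{linear} if $\Theta$ acts linearly on a finite $\FF_{2}$-space $A$, the points are nonzero vectors of $A$, and every line has the form $\{a,b,a+b\}$. Every linear form on $A$ then restricts to a solution. For a $\Theta$-invariant subspace $A'\subseteq A$, let $\Gamma(A')\subseteq S(V)$ be generated by $\Theta$ and the translations by forms vanishing on $A'$. Each of its elements is such a translation followed by an element of $\Theta$.

\begin{lemma}\label{lem_linear}
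Let $A'$ and $A''$ be invariant subspaces in a linear parity system.
\begin{enumerate}[(i)]
\item The set $Z=Q\cap A'$ is closed, and the colour classes of $\cG_{Z}$ are the orbits of $\Gamma(A')$ on the vertices and edges of the parity graph.
\item If $A'$ and $A''$ contain the same sums of at most two points, then $\Gamma(A')$ and $\Gamma(A'')$ have the same orbits on $V\times V$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any subspace $S\subseteq A$, the restrictions to $S$ of the forms vanishing on $A'$ are exactly the forms on $S$ vanishing on $S\cap A'$.

(i) A subspace containing two points of a line contains the third, so $Z$ is closed. The span of a cell $c$ is $c\cup\{0\}$, and its dual space is $\Phi_{c}$. Hence the translations in question add to the fibre over $c$ precisely those elements of $\Phi_{c}$ which vanish on $c\cap Z$. Following them by $\Theta$ gives the classes of $\cV_{Z}$. It also gives those of $\cE_{Z}$, since an edge is determined by its flag and its end over a line, and the three flags of a line lie in different orbits.

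(ii) Take vertices over cells $c$ and $c'$, and let $S$ be the span of $c\cup c'$. Every vector in $S$ is a sum of at most two points, so $S\cap A'=S\cap A''$. The two groups of translations thus induce the same permutations of the union of the two fibres. Following them by $\Theta$ gives the same orbits.
\end{proof}

\section{Intervals in the Model Classes}

We begin with the one class whose intervals are restricted.

\subsection{Models with Edge Regular Colourings}

\begin{proposition}\label{prop_b}
If $\cG\prec\cH$ in $B_{V}$, then some $\cH'\in B_{V}$ with $\cG\preceq\cH'\prec\cH$ has exactly one colour class fewer than $\cH$.
\end{proposition}

\begin{proof}
If the vertex colourings differ, merge two vertex classes of $\cH$ lying in one class of $\cG$. If they agree but the edge sets differ, delete an edge class of $\cH$ lying outside $E_{\cG}$. Both operations preserve edge regularity. In the remaining case merge two edge classes of $\cH$ lying in one class of $\cG$. These join the same vertex classes, because $\cG$ is edge regular and has the same vertex colouring as $\cH$.
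\end{proof}

\begin{theorem}\label{thm_b}
The lattice $B_{V}$ is graded, with rank $|\cV|+|\cE|-1$, and lower semimodular.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop_b}, $\cH$ covers $\cG$ in $B_{V}$ exactly when $W(\cG)$ is a hyperplane in $W(\cH)$. This gives the first claim. If the join of $\cG$ and $\cH$ in $B_{V}$ covers $\cG$, then $W(\cG)$ is a hyperplane in the space of the join and does not contain $W(\cH)$. By Theorem~\ref{thm_old} and \eqref{eq_meet}, $W(\cG\wedge\cH)$ is then a hyperplane in $W(\cH)$.
\end{proof}

\subsection{Models with Permutation-Generated Colourings}

We shall build a linear parity system whose invariant subspaces are the $A_{F}$ for $F\subseteq M$. The groups $\Gamma(A_{F})$ form a Boolean lattice. If every sum of at most two points has one of the supports $F_{x}$, then Lemma~\ref{lem_linear}(ii) collapses their colourings to a copy of $L$. At the same time there must be enough lines to exclude all other groups.

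Let $t\geq2$ be an integer with $|J|,|M|\leq t$. Put
\[
\nu=\nu(s)=1+3t+(2t+1)(18st+16),
\]
let $s$ be the least positive integer with $2^{s}\geq8t(\nu(s)+s^{2})$, and let $q=2^{s}$. Then
\begin{equation}\label{eq_sizes}
s=O(\log t),\qquad \nu=O(t^{2}\log t),\qquad q=O(t^{3}\log t).
\end{equation}
Let $\FF=\FF_{q^{2}}$, with norm $N(z)=z^{q+1}\in\FF_{q}$. The group $\Theta=\{z\in\FF:N(z)=1\}$ is cyclic of odd order $q+1$. Fix a generator $\zeta$.

The order of $2$ modulo $q+1$ divides $2s$ and exceeds $s$, so it equals $2s$. Since $q+1$ has at most $s$ prime factors, the number of units modulo $q+1$ is at least $(q+1)/(s+1)\geq2st$. We can therefore choose units $e_{m}$, $m\in M$, in distinct cosets of the subgroup generated by $2$. Let $\Theta$ act on $A=\FF^{M}$, regarded as an $\FF_{2}$-space, by
\[
\theta a=(\theta^{e_{m}}a_{m})_{m\in M}.
\]
Each map $\theta\mapsto\theta^{e_{m}}$ is a bijection of $\Theta$. The action is thus free on nonzero vectors, and it preserves the norm of each coordinate.

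The elements $\zeta^{e_{m}}$ have distinct minimal polynomials over $\FF_{2}$, all of degree $2s$. Hence the coordinates of $A$ are pairwise non-isomorphic irreducible $\FF_{2}[\Theta]$-modules, and the invariant subspaces of $A$ are exactly the $A_{F}$. In particular the orbit $\Theta v$ of $v=(1,\ldots,1)$ spans $A$. The product $g(X)=\sum_{i}g_{i}X^{i}$ of the minimal polynomials has degree $d=\dim_{\FF_{2}}A\leq2st$ and satisfies $\sum_{i}g_{i}\,\zeta^{i}v=0$.

\begin{lemma}\label{lem_norm}
Let $b\neq b'$ be elements of $\FF$ and let $\kappa\in\FF_{q}$. At most two $\eta\in\Theta$ satisfy $N(b+\eta)+N(b'+\eta)=\kappa$. In particular, if $b\neq0$, then $N(b+\eta)$ takes each value at most twice.
\end{lemma}

\begin{proof}
As $\eta^{q}=\eta^{-1}$, the equation reads
\[
(b+b')^{q}\eta+(b+b')\eta^{-1}=\kappa+N(b)+N(b').
\]
Multiplication by $\eta$ gives a quadratic with nonzero leading coefficient. For the last claim take $b'=0$.
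\end{proof}

Call a vector \emph{full} if its support is $M$. A \emph{walk} with \emph{steps} $\theta_{1},\ldots,\theta_{n}\in\Theta$ is a sequence $c_{0},\ldots,c_{n}$ in $A$ with $c_{i}=c_{i-1}+\theta_{i}v$. Given $\eta_{0},\ldots,\eta_{n}\in\Theta$, its \emph{detour} is the walk which starts with $c_{0}$ and $c_{0}+\eta_{0}v$, continues for $i=1,\ldots,n$ with
\begin{equation}\label{eq_detour}
c_{i-1}+\eta_{i-1}v+\eta_{i}v,\qquad c_{i}+\eta_{i-1}v+\eta_{i}v,\qquad c_{i}+\eta_{i}v,
\end{equation}
and ends with $c_{n}$. The detour has $3n+2$ steps, namely each $\theta_{i}$ once and each $\eta_{i}$ twice.

\begin{lemma}\label{lem_walk}
Suppose we are given a walk with $n\geq1$ steps and full ends, and a list of at most $\nu-(9n+7)$ vectors. Then there is a walk with the same ends and $9n+8$ steps such that
\begin{enumerate}[(i)]
\item each element of $\Theta$ occurs as a step with the same parity in both walks;
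\item in each coordinate, the norms of its $9n+7$ interior vectors are nonzero, distinct, and different from those of the vectors in the list.
\end{enumerate}
\end{lemma}

\begin{proof}
We take a detour twice, which gives the stated length and (i).

For the first detour choose $\eta_{0},\eta_{1},\ldots$ in turn so that all its vectors are full. The choice of $\eta_{i}$ fixes at most three new vectors, each equal to a known vector plus $\eta_{i}v$. At most $3t<q+1$ values of $\eta_{i}$ are excluded.

Rename the resulting walk $c_{0},\ldots,c_{n'}$ and its steps $\theta_{1},\ldots,\theta_{n'}$. All $c_{i}$ are now full. For the second detour choose $\eta_{0},\eta_{1},\ldots$ in turn so that
\begin{enumerate}[(a)]
\item the interior vectors fixed so far satisfy (ii);
\item if $i<n'$, then $\eta_{i}\neq\theta_{i+1}$ and $c_{i+1}+\eta_{i}v$ is full.
\end{enumerate}
The new vectors at stage $i$ are $b+\eta_{i}v$, where $b=c_{0}$ if $i=0$, while for $i\geq1$, by \eqref{eq_detour}, $b$ runs through
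\[
c_{i-1}+\eta_{i-1}v,\qquad c_{i}+\eta_{i-1}v,\qquad c_{i}.
\]
These three vectors are full by (a) and (b) at the previous stage. Their pairwise sums are $\theta_{i}v$, $\eta_{i-1}v$ and $\theta_{i}v+\eta_{i-1}v$, which are full as well, the last by (b). So in every coordinate the three vectors have distinct nonzero entries.

By Lemma~\ref{lem_norm}, each inequality between norms required in (a) now excludes at most two values of $\eta_{i}$. In each coordinate, a new vector has to be compared with zero and with at most $\nu-1$ other vectors. Thus (a) excludes at most $6t\nu$ values and (b) at most $t+1$. The total is less than $q+1$, so a choice remains.
\end{proof}

\begin{proposition}\label{prop_system}
There is a linear parity system in $A$, with group $\Theta$ and $|Q|,|\Lambda|\leq(q+1)\nu$, such that
\begin{enumerate}[(i)]
\item $Q$ spans $A$, and for each $j\in J$ some point has support $F_{j}$;
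\item every sum of at most two points has support $F_{x}$ for some $x\in L$;
\item every solution is the restriction of a linear form on $A$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $\omega\in\FF_{q}\setminus\{0,1\}$. Choose nonzero $z_{j}\in\FF_{q}$, $j\in J$, so that $1$ and all the elements $z_{j}$, $\omega z_{j}$, $(1+\omega)z_{j}$ are distinct. This can be done one at a time, since each choice has to avoid at most $3\nu<q-1$ nonzero values. Let $a_{j}$ have all coordinates equal to $z_{j}$. Let $b_{j}$ equal $(1+\omega)z_{j}$ on $F_{j}$ and zero elsewhere, and put $a_{j}'=a_{j}+b_{j}$. Thus $a_{j}'$ equals $\omega z_{j}$ on $F_{j}$ and $z_{j}$ elsewhere.

Start a list with $v$ and all the $a_{j}$, $a_{j}'$, $b_{j}$. On $\FF_{q}$ the norm is the injective map $z\mapsto z^{2}$, so the list has the following property.
\begin{quote}
$(*)$ If the $m$th coordinates of two different entries have the same nonzero norm, then the entries are $a_{j}$ and $a_{j}'$ for some $j$, and $m\notin F_{j}$.
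\end{quote}

Since $\Theta v$ contains a basis of $A$, there are walks from $v$ to each $a_{j}$ and to each $a_{j}'$ with between $1$ and $d$ steps. There is also a walk from $v$ to itself whose steps are the $\zeta^{i}$ with $g_{i}=1$, at most $d+1$ in number. Apply Lemma~\ref{lem_walk} to these $2|J|+1$ walks in turn, each time adding the new interior vectors to the list. Each walk adds at most $18st+16$ vectors, so the list never has more than $\nu$ entries. Property $(*)$ is preserved.

Let $Q$ be the union of the orbits of the listed vectors. Let $\Lambda$ consist of the images under $\Theta$ of the triples $\{a_{j},a_{j}',b_{j}\}$ and of the triples $\{w,w',w+w'\}$, where $w,w'$ are consecutive in one of the new walks. Here $w+w'\in\Theta v\subseteq Q$. There are at most $t+(2t+1)(18st+17)=\nu$ such triples. By $(*)$, $a_{j}$ and $b_{j}$ lie in different orbits, and no interior vector of a walk lies in $\Theta v$. Hence no line lies inside one orbit, and we have a linear parity system of the stated size. It satisfies (i) because $\Theta v\subseteq Q$ and $b_{j}\in Q$.

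For (ii), note that each point has support $F_{1}=M$ or $F_{j}$ for some $j$. Consider distinct points $\theta w$ and $\theta'w'$ with $w,w'$ in the list. If no cancellation occurs in their sum, its support is the union of their supports, and \eqref{eq_F} applies. Otherwise $\theta^{e_{m}}w_{m}=\theta'^{\,e_{m}}w_{m}'\neq0$ for some $m$. By $(*)$, either $w=w'$, or $\{w,w'\}=\{a_{j},a_{j}'\}$ with $m\notin F_{j}$. In both cases $w_{m}=w_{m}'$, whence $\theta=\theta'$. As the points are distinct we are in the second case, and their sum is $\theta b_{j}$, which has support $F_{j}$.

For (iii), let $\varphi$ be a solution. Summing its equations along the images of the walks shows that its values on $\Theta v$ determine its values on the orbits of all vectors in the walks. These include $a_{j}$ and $a_{j}'$, so the values on $\Theta b_{j}$ are determined too. Summing along the image of the closed walk under $\zeta^{l}$, and using Lemma~\ref{lem_walk}(i), gives
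\[
\sum_{i=0}^{d}g_{i}\,\varphi(\zeta^{l+i}v)=0\qquad\text{for all }l.
\]
This is a linear recurrence of order $d$, so the solutions form a space of dimension at most $d$. Since $Q$ spans $A$, the restrictions of linear forms already form a space of dimension $d$.
\end{proof}

For this system write $\Gamma_{x}=\Gamma(A_{x})$ and $\cH_{x}=\cH(\Gamma_{x})$. Thus $\Gamma_{1}=\Theta$, while $\Gamma_{0}$ contains all translations.

\begin{proposition}\label{prop_groups}
We have $\Aut(\cH_{0})=\Gamma_{0}$. If $\Theta\subseteq\Gamma\subseteq\Gamma_{0}$ is a group, then for some $x\in L$ it is contained in $\Gamma_{x}$ and has the same orbits on $V\times V$ as $\Gamma_{x}$.
\end{proposition}

\begin{proof}
Let $\sigma\in\Aut(\cH_{0})$. It preserves every $\Gamma_{0}$-invariant set of vertices or of pairs. The pairs inside fibres form such a set, so $\sigma$ induces a permutation of the cells. For the same reason this permutation preserves each $\Theta$-orbit of cells and each $\Theta$-orbit of unordered pairs of cells.

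The action of $\Theta$ on cells is free. Suppose that $\sigma$ fixes a cell $c$, and let $c'$ be a cell in another orbit. Then $\{c,\sigma c'\}=\{\theta c,\theta c'\}$ for some $\theta$. This forces $\theta c=c$, so $\theta=1$ and $\sigma c'=c'$. There are at least two orbits of cells, and applying the same argument to $c'$ shows that $\sigma$ fixes all cells. After composing with an element of $\Theta$ we may therefore assume that $\sigma$ preserves every fibre.

Now $\sigma(p,\varepsilon)=(p,\varepsilon+\varphi(p))$ for some $\varphi:Q\to\FF_{2}$. The edge set of the parity graph is $\Gamma_{0}$-invariant and hence preserved by $\sigma$. It follows that $\sigma(\lambda,\psi)=(\lambda,\psi+\varphi|_{\lambda})$ for each line $\lambda$, and in particular that $\varphi$ is a solution. By Proposition~\ref{prop_system}(iii), $\sigma\in\Gamma_{0}$.

Next let $\Theta\subseteq\Gamma\subseteq\Gamma_{0}$. Then $\Gamma$ is generated by $\Theta$ and the translations it contains. The corresponding linear forms make up a $\Theta$-invariant subspace of the dual of $A$, which is the annihilator of some $A_{F}$. Hence $\Gamma=\Gamma(A_{F})$. Let $x$ be the join of all $y\in L$ with $F_{y}\subseteq F$. By \eqref{eq_F} we have $F_{x}\subseteq F$, so $\Gamma\subseteq\Gamma_{x}$, and for all $y\in L$
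\[
F_{y}\subseteq F\iff F_{y}\subseteq F_{x}.
\]
By Proposition~\ref{prop_system}(ii), $A_{F}$ and $A_{x}$ thus contain the same sums of at most two points. Lemma~\ref{lem_linear}(ii) completes the proof.
\end{proof}

We arrive at our main result.

\begin{theorem}\label{thm_pi}
There is an absolute constant $C$ with the following property. Let $t\geq2$, let $L$ be a finite lattice with at most $t$ join-irreducible and at most $t$ meet-irreducible elements, and let $|V|\geq Ct^{5}\log^{2}t$. Then $L$ is isomorphic to an interval of $\Pi_{V}$, all of whose members are colourings of the complete graph.
\end{theorem}

\begin{proof}
First let $V$ be the vertex set of the system in Proposition~\ref{prop_system}. By \eqref{eq_sizes}, $|V|\leq6(q+1)\nu=O(t^{5}\log^{2}t)$. We show that $x\mapsto\cH_{x}$ is an isomorphism from $L$ onto the interval $[\cH_{0},\cH_{1}]$ of $\Pi_{V}$.

If $x\leq y$, then $\Gamma_{y}\subseteq\Gamma_{x}$ and so $\cH_{x}\preceq\cH_{y}$. Conversely, suppose $\cH_{x}\preceq\cH_{y}$. Comparing vertex colourings by means of Lemma~\ref{lem_linear}(i) and \eqref{eq_order} gives $Q\cap A_{x}\subseteq Q\cap A_{y}$. By Proposition~\ref{prop_system}(i), every $j\in J$ below $x$ then lies below $y$, so $x\leq y$.

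Let $\cH\in\Pi_{V}$ lie in the interval. It is complete because $\cH_{0}$ is, so $\cH=\cH(\Gamma)$ for $\Gamma=\Aut(\cH)$. Moreover
\[
\Theta\subseteq\Aut(\cH_{1})\subseteq\Gamma\subseteq\Aut(\cH_{0}).
\]
Proposition~\ref{prop_groups} now gives $\cH=\cH_{x}$ for some $x$.

For larger $V$, add vertices which all the groups fix. They form singleton classes of $\cH_{0}$, so $\Aut(\cH_{0})$ fixes them too. The orbits of pairs involving a new vertex are determined by the orbits of vertices. Proposition~\ref{prop_groups} and the argument above therefore remain valid.
\end{proof}

\begin{corollary}\label{cor_closed}
Under the hypotheses of Theorem~\ref{thm_pi}, $L$ is isomorphic to an interval in the lattice of $2$-closed subgroups of $S(V)$. The same groups form an interval in the lattice of $2^{*}$-closed subgroups.
\end{corollary}

\begin{proof}
The group $\Aut(\cH_{x})$ lies between $\Gamma_{x}$ and $\Gamma_{0}$. By Proposition~\ref{prop_groups} it is contained in some $\Gamma_{y}$ with $\cH_{y}=\cH_{x}$, and then $y=x$. So each $\Gamma_{x}$ is $2^{*}$-closed, and hence $2$-closed. By the same proposition, every $2$-closed group between $\Gamma_{1}$ and $\Gamma_{0}$ is some $\Gamma_{x}$. The groups $\Gamma_{x}$ are ordered as the dual of $L$. Apply this with the dual of $L$ in place of $L$, which leaves $t$ unchanged.
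\end{proof}

\subsection{Models with Regular and Vertex Regular Colourings}

These classes are larger than $\Pi_{V}$, so we also have to exclude colourings which come from no group. We do so on the parity graph itself.

\begin{proposition}\label{prop_regular}
For any parity system the following hold.
\begin{enumerate}[(i)]
\item The vertex regular colourings between $(\cV_{\emptyset},\cE_{\emptyset})$ and $(\cV_{Q},\cE_{\emptyset})$ are exactly the $(\cV_{Z},\cE_{\emptyset})$ with $Z$ closed.
\item The regular colourings between $\cG_{\emptyset}$ and $\cG_{Q}$ are exactly the $\cG_{Z}$ with $Z$ closed.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\cW$ be a partition between $\cV_{\emptyset}$ and $\cV_{Q}$. Each of its classes is $\Theta$-invariant and lies over one orbit of cells. It therefore equals $\Theta X$, where the \emph{block} $X$ is its intersection with any one fibre over that orbit. Let $Z$ be the invariant set of points $p$ for which $\cW$ separates $(p,0)$ from $(p,1)$.

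Let $u\in\cE_{\emptyset}$ be the class belonging to the orbit of a flag $(\lambda,p)$. The only neighbour of $(\lambda,\psi)$ along $u$ is $(p,\psi(p))$. For a block $X\subseteq\Phi_{\lambda}$, the number of neighbours of $(p,\varepsilon)$ along $u$ in $\Theta X$ is
\begin{equation}\label{eq_count}
\mu\,|\{\psi\in X:\psi(p)=\varepsilon\}|,
\end{equation}
where $\mu\geq1$ is the number of flags in the orbit whose point is $p$. By invariance it suffices to compare vertices in the same fibre. Hence $(\cW,\cE_{\emptyset})$ is vertex regular if and only if, for every flag $(\lambda,p)$ and block $X\subseteq\Phi_{\lambda}$, the value $\psi(p)$ is constant on $X$ when $p\in Z$, and is $0$ and $1$ equally often on $X$ when $p\notin Z$.

Two distinct elements of $\Phi_{\lambda}$ agree at exactly one point of $\lambda$. The condition thus has the following consequences.
\begin{itemize}
\item If $|\lambda\cap Z|\geq2$, all blocks are singletons, and so the third point lies in $Z$ too.
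\item If $\lambda\cap Z=\{p\}$, the blocks have even size and are the two level sets of $\psi\mapsto\psi(p)$.
\item If $\lambda\cap Z=\emptyset$, the blocks have even size and none has size two, so $\Phi_{\lambda}$ is the only block.
\end{itemize}
Therefore $Z$ is closed and $\cW=\cV_{Z}$. Conversely, the blocks just described satisfy the condition.

(ii) A class of $\cE_{Z}$ consists of the edges of some $u\in\cE_{\emptyset}$ which meet one class $\Theta X$ over lines. Their other ends lie in one class of $\cV_{Z}$, because $\psi(p)$ is constant on $X$ if $p\in Z$. The degrees are $1$ on one side and are given by \eqref{eq_count} on the other. So $\cG_{Z}$ is regular.

Let $(\cW,\mathcal{F})$ be a regular colouring between $\cG_{\emptyset}$ and $\cG_{Q}$. Merging edge classes preserves vertex regularity, so (i) applied to $(\cW,\cE_{\emptyset})$ gives $\cW=\cV_{Z}$ for a closed set $Z$. By edge regularity, $\mathcal{F}$ refines $\cE_{Z}$. A class of $\cE_{Z}$ has exactly one edge at each vertex of the corresponding $\Theta X$. By vertex regularity a class of $\mathcal{F}$ inside it meets all these vertices, and so equals it. Thus $\mathcal{F}=\cE_{Z}$.
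\end{proof}

We say that a parity system \emph{presents} $L$ if its orbits of points are labelled bijectively by $L\setminus\{0\}$ so that the multisets of labels found on lines are exactly the $\{x,y,x\vee y\}$ with $x,y$ distinct and nonzero.

\begin{lemma}\label{lem_present}
If a parity system presents $L$, its closed sets are the sets $Z_{x}$ of points with label at most $x$, for $x\in L$. They form a lattice isomorphic to $L$.
\end{lemma}

\begin{proof}
Let $I$ be the set of labels in a closed set. For $0<y<x$ there is a line with labels $x,y,x$, so $x\in I$ implies $y\in I$. The lines with labels $x,y,x\vee y$ show that $I$ is closed under joins. Hence $I\cup\{0\}=[0,x]$ for some $x$. Conversely, any two of $y$, $z$, $y\vee z$ have join $y\vee z$. So if two of them lie below $x$, the third does too.
\end{proof}

\begin{theorem}\label{thm_rp}
If $|V|\geq4(|L|-1)^{2}$, then $L$ is isomorphic to an interval of $R_{V}$ and to an interval of $P_{V}$.
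\end{theorem}

\begin{proof}
Put $\ell=|L|-1$ and $Q=(L\setminus\{0\})\times\FF_{2}$, and let $\Theta=\FF_{2}$ act by addition in the second entry. Take the lines $\{(x,i),(y,i),(x\vee y,i+1)\}$ for distinct nonzero $x,y$ and $i\in\FF_{2}$. There are $\ell(\ell-1)$ of them and $\Theta$ permutes them freely. This system presents $L$, and its graph has $4\ell+4\ell(\ell-1)=4\ell^{2}$ vertices. The claim follows from Proposition~\ref{prop_regular}, Lemma~\ref{lem_present} and \eqref{eq_order}. For larger $V$ add isolated vertices, each with its own colour.
\end{proof}

With more variables, a single interval serves all classes from $\Pi_{V}$ to $R_{V}$, including the triangle-regular class of \citet{bdm}.

\begin{theorem}\label{thm_between}
For every finite lattice $L$ and all sufficiently large $V$ there are $\cG\preceq\cG'$ in $\Pi_{V}$ whose interval is isomorphic to $L$ in every class $\mathcal{X}$ with $\Pi_{V}\subseteq\mathcal{X}\subseteq R_{V}$.
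\end{theorem}

\begin{proof}
Let $\Theta=(\FF_{4}^{\times})^{M}$ act coordinatewise on $A=\FF_{4}^{M}$. For $x\neq0$ the vectors with support $F_{x}$ form one orbit. Give it the label $x$, and let $Q$ be the union of these orbits. As lines take all $\{a,b,a+b\}$ in which $a$, $b$ and $a+b$ have labels $x$, $y$ and $x\vee y$ with $x\neq y$. Every such pair $x,y$ occurs, since we may take $a_{m}\neq b_{m}$ for all $m\in F_{x}\cap F_{y}$.

The group has odd order and no line lies inside one orbit, so this is a linear parity system presenting $L$. By Proposition~\ref{prop_regular}(ii), Lemma~\ref{lem_present} and \eqref{eq_order}, the interval $[\cG_{\emptyset},\cG_{Q}]$ of $R_{V}$ consists of the $\cG_{Z_{x}}$ and is isomorphic to $L$. Since $Z_{x}=Q\cap A_{x}$, all its members lie in $\Pi_{V}$ by Lemma~\ref{lem_linear}(i). Larger $V$ are treated as before.
\end{proof}

\begin{example}
The pentagon lattice has five elements and maximal chains of lengths two and three. By Theorem~\ref{thm_rp} it is an interval of $R_{V}$ and of $P_{V}$ for $|V|=64$, and by Theorem~\ref{thm_pi} it is an interval of $\Pi_{V}$ for large $V$. By Theorem~\ref{thm_b} it is never an interval of $B_{V}$.
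\end{example}

\section{Model Selection}\label{sec_selection}

The \emph{rejection dual} $D_{r}(\mathcal{A})$ of a set $\mathcal{A}$ of models in a lattice is the set of maximal models which contain no member of $\mathcal{A}$. In the form used by \citet{gehrmann}, the Edwards--Havr\'anek procedure repeatedly tests the rejection dual of the accepted models, and stops when all its members are rejected. The dual of a union consists of the maximal meets of members of the separate duals \citep{eh}. It is therefore enough to know the dual of one model, which we now determine in $\Pi_{V}$.

Write $\cH(\sigma)$ for $\cH(\langle\sigma\rangle)$. Let $\cH^{-e}$ be the complete graph with the edge $e$ removed and all colour classes singletons. Then
\begin{equation}\label{eq_below}
\cG\preceq\cH(\sigma)\iff\sigma\in\Aut(\cG),\qquad\qquad\cG\preceq\cH^{-e}\iff e\notin E_{\cG}.
\end{equation}
Call a permutation \emph{exceptional} if it has exactly one cycle of length at least three. The next lemma belongs to the known theory of $2^{*}$-closed abelian groups \citep{gk}; we include a short proof.

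\begin{lemma}\label{lem_cyclic}
Let $\sigma\neq1$ have prime power order. If $\sigma$ is exceptional, it is a product of two involutions in $\Aut(\cH(\sigma))$. Otherwise $\Aut(\cH(\sigma))=\langle\sigma\rangle$.
\end{lemma}

\begin{proof}
Identify the cycles with groups $\mathbb{Z}_{n_{i}}$ on which $\sigma$ adds $1$, where every $n_{i}$ divides $n_{1}$. For $i\neq1$, the edges from $l\in\mathbb{Z}_{n_{1}}$ to $y\in\mathbb{Z}_{n_{i}}$ are coloured according to $y-l$ modulo $n_{i}$.

Let $\tau\in\Aut(\cH(\sigma))$. After multiplying by a power of $\sigma$ we may assume that $\tau$ fixes $0\in\mathbb{Z}_{n_{1}}$. It then fixes all other cycles pointwise. On the first cycle it preserves the set of edges $\{l,l+1\}$. So $\tau$ is the identity or the map $\rho$ which sends $l$ to $-l$ there and fixes all other vertices. If $n_{1}=2$, then $\rho=1$. If $n_{1}\geq3$, then $\rho$ preserves all colours exactly when $n_{i}\leq2$ for all $i\neq1$. In that case $\rho$ and $\rho\sigma$ are involutions with product $\sigma$.
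\end{proof}

\begin{theorem}\label{thm_dual}
The rejection dual of $\cG$ in $\Pi_{V}$ consists exactly of
\begin{enumerate}[(i)]
\item the graphs $\cH^{-e}$ with $e\in E_{\cG}$, and
\item the graphs $\cH(\sigma)$, where $\sigma$ is not exceptional, has order a power of a prime $p$, and satisfies $\sigma\notin\Aut(\cG)$ and $\sigma^{p}\in\Aut(\cG)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The listed graphs lie in $\Pi_{V}$, and by \eqref{eq_below} none lies above $\cG$.

Let $\cH\in\Pi_{V}$ with $\cG\not\preceq\cH$. If some $e\in E_{\cG}$ is missing from $\cH$, then $\cH\preceq\cH^{-e}$. Otherwise $\Aut(\cH)\not\subseteq\Aut(\cG)$, for if the inclusion held, each class of $\cG$ would be a union of orbits of $\Aut(\cH)$, and so of classes of $\cH$. Choose $\sigma\in\Aut(\cH)\setminus\Aut(\cG)$ of least order. A cyclic group is generated by its elements of prime power order, so this order is a power of a prime $p$, and $\sigma^{p}\in\Aut(\cG)$. We have $\cH\preceq\cH(\sigma)$ and hence $\Aut(\cH(\sigma))\subseteq\Aut(\cH)$. If $\sigma$ were exceptional, one of the involutions in Lemma~\ref{lem_cyclic} would contradict its minimality. So $\cH$ lies below a listed graph.

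It remains to show that distinct listed graphs are incomparable. If one of them has type (i), this follows from \eqref{eq_below}. If $\cH(\sigma)\preceq\cH(\tau)$ are both of type (ii), then $\tau\in\langle\sigma\rangle$ by Lemma~\ref{lem_cyclic}. As $\tau\notin\langle\sigma^{p}\rangle$, it generates $\langle\sigma\rangle$, and the two graphs coincide.
\end{proof}

\begin{example}
For the saturated model on four variables, the dual consists of six graphs with a missing edge and nine graphs generated by involutions; the $3$-cycles are exceptional. This agrees with the 15 models tested in the first stage of the search for Frets' heads data in \citet{gehrmann}.
\end{example}

\section{Discussion}

The four lattices of Theorem~\ref{thm_old} fall into two kinds. Among edge regular models, a step to a maximal submodel always removes one parameter, and all such routes between two models have the same length. In the other three classes the models between two given ones can form any finite lattice. A search procedure for these classes can therefore assume nothing about an interval beyond the lattice axioms, unless it uses the graphs or groups themselves.

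Theorem~\ref{thm_dual} does use the groups, and it makes the Edwards--Havr\'anek procedure explicit on $\Pi_{V}$. It does not make it fast: the dual of the saturated model already contains one model for each involution of $V$.

We do not claim that the exponents in Theorems~\ref{thm_pi} and~\ref{thm_rp} are optimal. Some power is needed, since a chain of $t+1$ models requires $|V|(|V|+1)/2\geq t+1$. The construction in Theorem~\ref{thm_between} is exponential in $|M|$, and we do not know whether a polynomial bound holds there. It would also be interesting to know whether the groups in Corollary~\ref{cor_closed} can be chosen transitive, so that all variables have the same colour.

\begin{thebibliography}{99}

\bibitem[Biaggi et~al.(2025)]{bdm}
Biaggi, B., J.~Draisma, and M.~Mi\v{s}inov\'a (2025). Binomiality of colored Gaussian models. arXiv:2507.06437.

\bibitem[Cai et~al.(1992)]{cfi}
Cai, J.-Y., M.~F\"urer, and N.~Immerman (1992). An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica} 12, 389--410.

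\bibitem[Edwards and Havr\'anek(1987)]{eh}
Edwards, D. and T.~Havr\'anek (1987). A fast model selection procedure for large families of models. \emph{Journal of the American Statistical Association} 82, 205--213.

\bibitem[Gehrmann(2011)]{gehrmann}
Gehrmann, H. (2011). Lattices of graphical Gaussian models with symmetries. \emph{Symmetry} 3, 653--679. arXiv:1104.1608.

\bibitem[Gehrmann and Lauritzen(2012)]{gl}
Gehrmann, H. and S.~L. Lauritzen (2012). Estimation of means in graphical Gaussian models with symmetries. \emph{Annals of Statistics} 40, 1061--1073.

\bibitem[Graczyk et~al.(2022)]{gikm}
Graczyk, P., H.~Ishi, B.~Ko{\l}odziejek, and H.~Massam (2022). Model selection in the space of Gaussian models invariant by symmetry. \emph{Annals of Statistics} 50, 1747--1774.

\bibitem[Grech and Kisielewicz(2019)]{gk}
Grech, M. and A.~Kisielewicz (2019). Abelian permutation groups with graphical representations. arXiv:1910.11816.

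\bibitem[Grohe(1999)]{grohe}
Grohe, M. (1999). Equivalence in finite-variable logics is complete for polynomial time. \emph{Combinatorica} 19, 507--532.

\bibitem[Gurevich and Shelah(1996)]{gs}
Gurevich, Y. and S.~Shelah (1996). On finite rigid structures. \emph{Journal of Symbolic Logic} 61, 549--562.

\bibitem[H{\o}jsgaard and Lauritzen(2008)]{hl}
H{\o}jsgaard, S. and S.~L. Lauritzen (2008). Graphical Gaussian models with edge and vertex symmetries. \emph{Journal of the Royal Statistical Society, Series B} 70, 1005--1027.

\bibitem[Neuberger et~al.(2019)]{nss}
Neuberger, J.~M., N.~Sieben, and J.~W. Swift (2019). Invariant synchrony subspaces of sets of matrices. arXiv:1908.05797.

\bibitem[OpenAI(2026)]{openai}
OpenAI (2026). A negative solution to the finite lattice representation problem. Preprint, \texttt{github.com/openai/math}.

\bibitem[P\'alfy and Pudl\'ak(1980)]{pp}
P\'alfy, P.~P. and P.~Pudl\'ak (1980). Congruence lattices of finite algebras and intervals in subgroup lattices of finite groups. \emph{Algebra Universalis} 11, 22--27.

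\bibitem[Pudl\'ak and T\r{u}ma(1980)]{pt}
Pudl\'ak, P. and J.~T\r{u}ma (1980). Every finite lattice can be embedded in a finite partition lattice. \emph{Algebra Universalis} 10, 74--95.

\bibitem[Roverato and Nguyen(2024)]{rn}
Roverato, A. and D.~N. Nguyen (2024). Exploration of the search space of Gaussian graphical models for paired data. \emph{Journal of Machine Learning Research} 25. arXiv:2303.05561.

\bibitem[Stewart(2007)]{stewart}
Stewart, I. (2007). The lattice of balanced equivalence relations of a coupled cell network. \emph{Mathematical Proceedings of the Cambridge Philosophical Society} 143, 165--183.

\end{thebibliography}

\end{document}
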